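\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Asymptotic Normality of Regularized Kernel Methods\\
       by a Pointwise Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Regularized kernel methods, called support vector machines (SVMs) here,
  estimate a function in a reproducing kernel Hilbert space by minimizing
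  a penalized empirical risk. Hable proved that, for smooth convex losses,
  the difference between the empirical and the theoretical SVM, multiplied
  by $\sqrt n$, has a Gaussian limit in that space, even if the
  regularization parameter depends on the data. This article gives a short
  proof of his theorem under weaker assumptions. The distance from the
  estimator to any test point is bounded by the empirical gradient at that
  point. At a deterministic test point, Chebyshev's inequality controls
  the gradient, and finitely many such points suffice. The proof needs no
  empirical process theory, no differentiability of the SVM-functional,
  no preliminary consistency result and no convergence of empirical
  Hessians.
\end{abstract}

\section{Introduction}\label{sec-introduction}

In classification and regression, a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from
an unknown distribution $P$ is used to construct a function which predicts
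the output $Y$ from the input $X$. Regularized kernel methods select this
function from a reproducing kernel Hilbert space (RKHS) $H$. Given a convex
loss $L$ and a possibly data-dependent parameter $\lambda_n>0$, the
\emph{empirical SVM} $f_n$ is the solution of
\[
  \min_{f\in H}\;\frac1n\sum_{i=1}^n L\big(X_i,Y_i,f(X_i)\big)
  +\lambda_n\|f\|^2 .
\]
Its population counterpart for a fixed $\lambda_0>0$ is the
\emph{theoretical SVM} $f_0$, the solution of
\[
  \min_{f\in H}\;\int L\big(x,y,f(x)\big)\,P\big(d(x,y)\big)
  +\lambda_0\|f\|^2 .
\]
See \citet{steinwart2008} for the general theory.

For the linear SVM with the hinge loss, where $H$ has finite dimension,
asymptotic normality is due to \citet{koo2008}. The nonparametric case with
a smooth loss was treated by \citet[Theorem 3.1]{hable2012a}: if
$\sqrt n(\lambda_n-\lambda_0)\to0$ in probability, then $\sqrt n(f_n-f_0)$
converges weakly in $H$ to a zero-mean Gaussian process. His proof
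establishes Hadamard-differentiability of the map $P\mapsto f_0$, shows by
entropy bounds that a suitable class of functions is Donsker, and applies
the functional delta-method. Recently, \citet[Theorem 2.1]{vayness2026}
obtained a similar result without empirical processes and without
differentiability of the kernel. As they describe it, their proof stays
close to the parametric one and uses a Cram\'er--Wold device for
asymptotically finite-dimensional sequences. They assume that the second
derivative of the loss is locally Lipschitz and that fourth moments exist,
so their result does not contain Hable's.

The present article proves a theorem which contains both results. The proof
rests on the elementary inequality
\begin{equation}\label{eq-intro}
  \lambda_n\|f_n-g\|\;\le\;\|\Psi_n(g)\|\qquad\forall\,g\in H,
\end{equation}
where $\Psi_n$ is the gradient of the empirical objective. Since the
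estimator does not occur on the right-hand side, it can be located by
studying $\Psi_n$ at deterministic points $g=f_0+h/\sqrt n$ only. At such a
point, $\Psi_n$ is, apart from the penalty, an average of independent random
vectors.

The ingredients have a history. Inequality (\ref{eq-intro}) is the usual
stability argument for regularized methods, in which $g$ is normally taken
to be the theoretical SVM; see \citet{zhang2002} and
\citet[Theorem 5.9]{steinwart2008}. Locating the zero of a monotone score by
evaluating it at deterministic points goes back, on the real line, at least
to \citet{huber1964}. Its counterparts in $\R^d$ are the convexity arguments
of \citet{haberman1989}, \citet{niemiro1992} and \citet{hjort1993}. These
pass from pointwise convergence to uniform convergence on balls, a step
which fails in infinite dimensions. Closest in method is
\citet{takanashi2017}, who works in a Hilbert space and applies Chebyshev's
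inequality to the rescaled gradient at fixed points, as we do in
Lemma \ref{lemma-point}. He continues with Mosco convergence and almost sure
representations, and his Corollary 11 concerns linear functionals of the
estimator. The contribution here is the observation that (\ref{eq-intro}),
applied at finitely many points, leads directly from the pointwise estimate
to an expansion of the estimator in the norm of $H$.

Section \ref{sec-setup} sets out the notation and the assumptions.
Section \ref{sec-main} states the results, and Section \ref{sec-sketch}
outlines the argument. Section \ref{sec-conclusions} concludes. Complete
proofs are in the appendix.

\section{Support Vector Machines}\label{sec-setup}

Let $\X$ and $\Y$ be measurable spaces. The pairs $(X_i,Y_i)$, $i\in\N$, are
independent random variables on a probability space $(\Omega,\mathcal A,Q)$
with common distribution $P$ on $\X\times\Y$, and $\Pn$ is the empirical
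measure of the first $n$ of them. Let $k$ be a kernel on $\X$ with RKHS $H$,
inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. The feature map
$\Phi(x)=k(\cdot,x)$ satisfies $\la f,\Phi(x)\ra=f(x)$ for $f\in H$.

The loss $L:\X\times\Y\times\R\to[0,\infty)$ is measurable and convex in its
last argument $t$. Its right derivative with respect to $t$ is denoted by
$L'$. We assume the following.
\begin{enumerate}
 \item[(A1)] $H$ is separable, its elements are measurable, and
   $\kappa:=\sup_{x}\sqrt{k(x,x)}<\infty$.
 \item[(A2)] $(x,y)\mapsto L(x,y,0)$ is $P$-integrable. For every $a>0$
   there is a $b'_a\in L_2(P)$ with $|L'(x,y,t)|\le b'_a(x,y)$ whenever
   $|t|\le a$.
 \item[(A3)] $L$ is twice differentiable in $t$, with second derivative
   $L''$. For every $a>0$ there is a $b''_a\in L_2(P)$ with
   $|L''(x,y,t)|\le b''_a(x,y)$ whenever $|t|\le a$.
\end{enumerate}
By (A1), $\Phi$ is Borel-measurable, $\|\Phi(x)\|\le\kappa$ and
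$\|f\|_\infty\le\kappa\|f\|$. The derivatives of $L$ are measurable, being
limits of difference quotients. We write $L_f(x,y)=L(x,y,f(x))$, and
similarly $L'_f$ and $L''_f$. Integrals of $H$-valued functions are Bochner
integrals, and $\leadsto$ stands for weak convergence.

For $\lambda>0$ and $\mu\in\{P,\Pn\}$, the risk and the regularized risk are
\[
  \Rs_{L,\mu}(f)=\int L_f\,d\mu,\qquad
  \Rs_{L,\mu,\lambda}(f)=\Rs_{L,\mu}(f)+\lambda\|f\|^2 .
\]
Fix $\lambda_0\in(0,\infty)$ and let $\lambda_n:\Omega\to(0,\infty)$ be
random variables, which may depend on the data in any way. Then $f_0$
denotes the minimizer of $\Rs_{L,P,\lambda_0}$ in $H$, and $f_n$ that of
$\Rs_{L,\Pn,\lambda_n}$. Existence, uniqueness and measurability are
standard; a proof is included in Lemma \ref{lemma-prep}.

\section{Asymptotic Normality}

\subsection{Main Results}\label{sec-main}

To describe the limit, define $\psi_f:\X\times\Y\to H$ for $f\in H$, and the
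linear operator $K:H\to H$, by
\[
  \psi_f\;=\;L'_f\,\Phi+2\lambda_0f,\qquad
  Kh\;=\;\int L''_{f_0}\,h\,\Phi\,dP+2\lambda_0h .
\]
By Lemma \ref{lemma-prep}, $K$ has a bounded inverse and
$\int\psi_{f_0}\,dP=0$. In view of (A2), the random vectors
\[
  \xi_i\;:=\;-K^{-1}\psi_{f_0}(X_i,Y_i),\qquad i\in\N,
\]
are therefore i.i.d., centered and square-integrable.

\begin{theorem}\label{thm-main}
  Assume \textup{(A1)--(A3)} and let $\lambda_0\in(0,\infty)$. There is a
  tight, Borel-measurable, zero-mean Gaussian process $\HH:\Omega\to H$ with
  the following property. Whenever
  \begin{equation}\label{eq-lambda}
    \sqrt n\,(\lambda_n-\lambda_0)\;\longrightarrow\;0
    \qquad\text{in probability,}
  \end{equation}
  we have
  \[
    \sqrt n\,(f_n-f_0)\;\leadsto\;\HH\qquad\text{in }H .
  \]
  Moreover, $\E\la h,\HH\ra^2=\E\la h,\xi_1\ra^2$ for every $h\in H$, and
  \textup{(\ref{eq-lambda})} implies
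  \begin{equation}\label{eq-expansion}
    \Big\|\sqrt n\,(f_n-f_0)-\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Big\|
    \;\longrightarrow\;0\qquad\text{in probability.}
  \end{equation}
\end{theorem}

The limit distribution of the risk follows.

\begin{theorem}\label{thm-risk}
  Under \textup{(A1)--(A3)} and \textup{(\ref{eq-lambda})},
  \[
    \sqrt n\,\big(\Rs_{L,P}(f_n)-\Rs_{L,P}(f_0)\big)
    \;\leadsto\;\sigma\mathcal N(0,1),
    \qquad\text{where}\quad\sigma^2=4\lambda_0^2\,\E\la f_0,\xi_1\ra^2 .
  \]
\end{theorem}

These statements contain Theorems 3.1 and 3.2 of \citet{hable2012a}. There,
$\X\subset\R^d$ is compact and $k$ is the restriction of a kernel with
$m>d/2$ continuous derivatives. In particular, $\Phi$ is continuous. Hence
the elements of $H$ are continuous and $\Phi(\X)$ is a compact set with dense
linear span, which gives (A1). His Nemitski condition
$L(x,y,t)\le b(x,y)+|t|^p$ with $b\in L_2(P)$ makes $L(\cdot,\cdot,0)$
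integrable. The remaining parts of (A2) and (A3) are among his hypotheses,
with $b''_a$ a constant. Assumptions 1--3 of \citet{vayness2026} imply
(A1)--(A3) as well.

The form of the limit is known: $\xi_i$ is the influence function of
\citet{christmann2007} at $(X_i,Y_i)$, and the covariance appears in
\citet{hable2012b}.

\begin{example}[Classification and regression]
  Every bounded continuous kernel on a separable metric space satisfies
  (A1). The logistic loss on $\Y=\{-1,1\}$ satisfies (A2) and (A3) for every
  $P$. The least-squares loss satisfies them as soon as $\E Y_1^2<\infty$.
\end{example}

\begin{remark}[Degenerate limits]
  By the covariance formula, $\HH=0$ almost surely if and only if
  $L'_{f_0}\Phi$ is $P$-almost surely constant. Since $H$ is separable, this
  is the criterion of \citet{hable2012a} that $L'_{f_0}h$ be almost surely
  constant for every $h\in H$.
\end{remark}

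\begin{remark}[Nonsmooth losses]
  The proof also works if smoothness comes from $P$ instead of $L$. This
  covers, for instance, kernel quantile regression; see
  Proposition \ref{prop-nonsmooth}.
\end{remark}

\subsection{Supplements and Sketch of the Proof}\label{sec-sketch}

Put
\[
  U_n=\sqrt n\,(f_n-f_0),\qquad
  V_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad
  \Psi_n(g)=\int L'_g\,\Phi\,d\Pn+2\lambda_ng .
\]
The sum $V_n$ is asymptotically normal by the central limit theorem, so the
task is to show that $U_n-V_n\to0$ in probability. There are three steps.
\begin{enumerate}
 \item By convexity,
   $\lambda_n\|U_n-h\|\le\|\sqrt n\,\Psi_n(f_0+h/\sqrt n)\|$ for every
   $h\in H$.
 \item For fixed $h$, a computation of mean and variance shows that the
   vector on the right equals $K(h-V_n)$ up to a negligible error.
 \item Hence $U_n$ is close to $h$ whenever $V_n$ is. With high probability,
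   $V_n$ is close to one of finitely many fixed points, and therefore $U_n$
   is close to $V_n$.
\end{enumerate}

The classical parametric argument expands the equation $\Psi_n(f_n)=0$
around $f_0$. It must first prove that $f_n$ is consistent, and it must then
control the empirical Hessian along the random segment from $f_0$ to $f_n$.
Neither task arises here, because no derivative of the loss is ever
evaluated at a data-dependent function. For the same reason, no continuity
of $L''$ is required.

Besides the continuous mapping theorem, Slutsky's lemma and the portmanteau
theorem, the following textbook facts about a separable Hilbert space $H$ are
used.
\begin{enumerate}
 \item[(F1)] If $\xi_1,\xi_2,\dots$ are i.i.d.\ in $H$ with $\E\xi_1=0$ and
   $\E\|\xi_1\|^2<\infty$, then $n^{-1/2}\sum_{i\le n}\xi_i$ converges weakly
   to the zero-mean Gaussian law with the covariance of $\xi_1$
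   \citep[\S\,1.8]{vandervaart1996}.
 \item[(F2)] A bounded linear operator $K$ on $H$ with
   $\la Kh,h\ra\ge c\|h\|^2$ for some $c>0$ and all $h$ has a bounded inverse
   (the Lax--Milgram lemma).
 \item[(F3)] Every Borel probability measure on $H$ is tight, and it is the
   image of the uniform distribution on $[0,1]$ under a Borel map
   \citep[see, e.g.,][]{kallenberg2002}.
\end{enumerate}
Fact (F3) serves only to realize the limit as a tight random variable on the
given space $\Omega$. No result about SVMs is quoted.

\section{Conclusions}\label{sec-conclusions}

Asymptotic normality of SVMs in the norm of the RKHS follows from the
behavior of the empirical gradient at one deterministic point at a time. The
penalty converts a small gradient into a small distance, and weak
convergence of the linear term reduces the problem to finitely many points.
The size of the balls of $H$ plays no role. This explains why the kernel
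need not be smooth and the input space need not be compact or
finite-dimensional. As in Hable's theorem, $\lambda_0>0$ is essential;
nothing is claimed about the minimizer of the unregularized risk.

\section{Appendix: Proof of the Main Results}

We assume (A1)--(A3) and (\ref{eq-lambda}), and use the notation $U_n$,
$V_n$, $\Psi_n$ of Section \ref{sec-sketch}. Fix a dense sequence
$h_1,h_2,\dots$ in $H$.

\subsection{Preparations}

The first lemma collects the routine facts needed for the statements to make
sense.

\begin{lemma}\label{lemma-prep}
  \textup{(a)} The minimizers $f_0$ and $f_n$ exist and are unique, and
  $f_n:\Omega\to H$ is Borel-measurable.
  \textup{(b)} $\int\psi_{f_0}\,dP=0$.
  \textup{(c)} $K$ is bounded and has a bounded inverse.
\end{lemma}

\begin{proof}
  (a) Let $J=\Rs_{L,\mu,\lambda}$ be either objective. It is finite and
  continuous on $H$, by (A2) if $\mu=P$ and by continuity of convex functions
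  on $\R$ if $\mu=\Pn$. Convexity of $L$ and the parallelogram law give
  \[
    \tfrac{\lambda}{4}\|f-g\|^2\;\le\;
    \tfrac12\big(J(f)+J(g)\big)-\inf J\qquad\forall\,f,g\in H .
  \]
  So every minimizing sequence is Cauchy, and its limit is the unique
  minimizer. For the empirical objective, let $j(\ell)$ be the first index
  $j$ with $J(h_j)<\inf_iJ(h_i)+1/\ell$. This index is a measurable function
  of $\omega$, and so is $f_n=\lim_{\ell\to\infty}h_{j(\ell)}$.

  (b) For $h\in H$, the function $s\mapsto\Rs_{L,P,\lambda_0}(f_0+sh)$ is
  minimal at $0$. By (A2) and dominated convergence, its derivative there is
  $\la\int\psi_{f_0}\,dP,h\ra$, which must vanish.

  (c) For $a>\kappa\|f_0\|$, we have
  $\|K\|\le\kappa^2\int b''_a\,dP+2\lambda_0$. Since $L''\ge0$,
  \[
    \la Kh,h\ra\;=\;\int L''_{f_0}h^2\,dP+2\lambda_0\|h\|^2
    \;\ge\;2\lambda_0\|h\|^2 ,
  \]
  and (F2) applies.
\end{proof}

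\subsection{The Gradient at a Single Point}

\begin{lemma}\label{lemma-distance}
  For every $\omega\in\Omega$ and every $g\in H$, we have
  $\lambda_n\|f_n-g\|\le\|\Psi_n(g)\|$.
\end{lemma}

\begin{proof}
  Minimality of $f_n$ and the tangent inequality
  $L_{f_n}-L_g\ge L'_g\cdot(f_n-g)$ yield
  \[
    0\;\ge\;\Rs_{L,\Pn,\lambda_n}(f_n)-\Rs_{L,\Pn,\lambda_n}(g)
    \;\ge\;\la\Psi_n(g),f_n-g\ra+\lambda_n\|f_n-g\|^2 .
  \]
  Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lemma-point}
  For every fixed $h\in H$,
  \[
    r_n(h)\;:=\;\sqrt n\,\Psi_n\big(f_0+h/\sqrt n\big)-K(h-V_n)
    \;\longrightarrow\;0\qquad\text{in probability.}
  \]
\end{lemma}

\begin{proof}
  Put $g_n=f_0+h/\sqrt n$ and $\eta_n=\sqrt n\,(\psi_{g_n}-\psi_{f_0})$.
  Neither depends on the data. Since $KV_n=-\sqrt n\int\psi_{f_0}\,d\Pn$,
  \begin{equation}\label{eq-decomposition}
    r_n(h)\;=\;\Big(\int\eta_n\,dP-Kh\Big)\;+\;\int\eta_n\,d(\Pn-P)
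    \;+\;2\sqrt n\,(\lambda_n-\lambda_0)\,g_n .
  \end{equation}
  By the definition of $L''$, the functions $\eta_n$ converge pointwise to
  $L''_{f_0}h\Phi+2\lambda_0h$. For $a>\kappa(\|f_0\|+\|h\|)$, the mean value
  theorem gives
  \[
    \|\eta_n(x,y)\|\;\le\;\big(\kappa^2b''_a(x,y)+2\lambda_0\big)\|h\| ,
  \]
  and this bound belongs to $L_2(P)$. So the first term in
  (\ref{eq-decomposition}) tends to $0$ by dominated convergence. The second
  term is an average of $n$ independent centered vectors, whence
  \[
    \E\Big\|\int\eta_n\,d(\Pn-P)\Big\|^2
    \;\le\;\frac1n\int\|\eta_n\|^2\,dP\;\longrightarrow\;0 .
  \]
  The third term tends to $0$ in probability by (\ref{eq-lambda}).
\end{proof}

\subsection{Finitely Many Points and the Central Limit Theorem}

\begin{proof}[Proof of Theorem \ref{thm-main}]
  By (F1), $V_n\leadsto\HH$ for a zero-mean Gaussian $\HH$ with the
  covariance of $\xi_1$. It does not depend on the sequence $(\lambda_n)$. By
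  (F3), it is tight and can be defined on $\Omega$.\footnote{If $\xi_1=0$
  almost surely, take $\HH=0$. Otherwise, as $\xi_1$ is centered, there is a
  $j$ for which the independent events $A_i=\{\la h_j,\xi_i\ra>0\}$ have a
  common probability in $(0,1)$. Then $T=\sum_i3^{-i}I_{A_i}$ has a
  continuous distribution function $F$, so $F(T)$ is a uniform random
  variable on $\Omega$, and (F3) applies.}

  Lemma \ref{lemma-distance} with $g=f_0+h/\sqrt n$ shows that, for every
  $\omega\in\Omega$ and every $h\in H$,
  \[
    \lambda_n\|U_n-h\|\;\le\;\|K\|\,\|V_n-h\|+\|r_n(h)\| .
  \]
  Fix $m\in\N$ and put $d_m(v)=\min_{j\le m}\|v-h_j\|$. For each $\omega$,
  take for $h$ a point nearest to $V_n$ among $h_1,\dots,h_m$. The triangle
  inequality gives
  \begin{equation}\label{eq-key}
    \|U_n-V_n\|\;\le\;\Big(1+\frac{\|K\|}{\lambda_n}\Big)\,d_m(V_n)
    +\frac1{\lambda_n}\max_{j\le m}\|r_n(h_j)\| .
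  \end{equation}
  The function $d_m$ is continuous, $\lambda_n\to\lambda_0$ in probability,
  and the maximum tends to $0$ in probability by Lemma \ref{lemma-point}.
  Hence the right-hand side of (\ref{eq-key}) converges weakly to
  $C\,d_m(\HH)$, where $C=1+\|K\|/\lambda_0$. By the portmanteau theorem,
  \[
    \limsup_{n\to\infty}\,Q\big(\|U_n-V_n\|\ge\varepsilon\big)
    \;\le\;Q\big(C\,d_m(\HH)\ge\varepsilon\big)
    \qquad\forall\,\varepsilon>0 .
  \]
  Since $(h_j)$ is dense, $d_m(\HH)\downarrow0$ as $m\to\infty$, so the last
  probability tends to $0$. This proves (\ref{eq-expansion}), and Slutsky's
  lemma gives $U_n\leadsto\HH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-risk}]
  Lemma \ref{lemma-prep}(b) says that
  $\int L'_{f_0}h\,dP=-2\lambda_0\la f_0,h\ra$ for $h\in H$. For
  $a>\kappa(\|f_0\|+1)$ and $\|h\|\le1$, Taylor's formula therefore yields
  \[
    \big|\Rs_{L,P}(f_0+h)-\Rs_{L,P}(f_0)+2\lambda_0\la f_0,h\ra\big|
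    \;\le\;\tfrac12\,\kappa^2\|h\|^2\int b''_a\,dP .
  \]
  Take $h=U_n/\sqrt n$. As $\|U_n\|$ is bounded in probability,
  $\sqrt n\,(\Rs_{L,P}(f_n)-\Rs_{L,P}(f_0))$ differs from
  $-2\lambda_0\la f_0,U_n\ra$ by a term which tends to $0$ in probability.
  Its weak limit is thus $-2\lambda_0\la f_0,\HH\ra$, a centered normal
  variable with variance $\sigma^2$.
\end{proof}

This completes the proof of the main results. The following supplement
records how little of (A3) has been used.

\begin{proposition}\label{prop-nonsmooth}
  Assume \textup{(A1)} and \textup{(A2)}. In place of \textup{(A3)}, suppose
  that $L(x,y,\cdot)$ is differentiable at $f_0(x)$ for $P$-almost every
  $(x,y)$, and that there is a bounded linear operator $K$ on $H$ with
  \[
    \lim_{s\downarrow0}\,
    \Big\|\frac1s\int\big(\psi_{f_0+sh}-\psi_{f_0}\big)\,dP-Kh\Big\|=0
    \qquad\forall\,h\in H .
  \]
  Then the conclusions of Theorem \ref{thm-main} hold with this $K$.
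\end{proposition}

\begin{proof}
  Assumption (A3) entered only Lemma \ref{lemma-prep}(b), (c) and
  Lemma \ref{lemma-point}. For (b), differentiability at $f_0(x)$ almost
  everywhere is enough. For (c), monotonicity of $L'$ gives
  $\la\psi_{f_0+sh}-\psi_{f_0},h\ra\ge2\lambda_0s\|h\|^2$ for $s>0$, so that
  again $\la Kh,h\ra\ge2\lambda_0\|h\|^2$. In Lemma \ref{lemma-point}, the
  convergence $\int\eta_n\,dP\to Kh$ now holds by hypothesis. Finally,
  \[
    \frac1n\int\|\eta_n\|^2\,dP\;=\;\int\|\psi_{g_n}-\psi_{f_0}\|^2\,dP
    \;\longrightarrow\;0
  \]
  by (A2) and dominated convergence, because the right derivative of a convex
  function is continuous at every point of differentiability.
\end{proof}

For example, let $\Y=\R$ and let
$L(x,y,t)=(t-y)(I_{\{y\le t\}}-\tau)$ be the pinball loss with
$\tau\in(0,1)$. Suppose that $\E|Y_1|<\infty$ and that the conditional
densities $p(\cdot\,|\,x)$ of $Y_1$ given $X_1=x$ exist, are continuous and
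are uniformly bounded. Conditioning on $X_1$ and dominated convergence show
that the proposition applies, for any kernel satisfying (A1), with
\[
  Kh\;=\;\E\big[\,p\big(f_0(X_1)\,\big|\,X_1\big)\,h(X_1)\,\Phi(X_1)\big]
  +2\lambda_0h .
\]

\end{document}
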